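# Grounded Belief as Sceptical Stable Belief in Topological Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topological argumentation models of Shi, Smets and Velázquez-Quesada, arguments are open sets and an agent believes what the grounded extension supports. This paper asks what she would believe if she used preferred or stable extensions instead. We prove that in every such model, finite or infinite, the preferred extensions are stable and the grounded extension is their intersection. Hence sceptical belief under the complete, preferred, stable, semi-stable, stage, ideal and eager semantics is exactly grounded belief. This holds although every irreflexive directed graph is an induced subgraph of some model's attack graph. We also determine, for every space, the possible lengths of the fixed point construction of grounded belief. Finally, we characterize closure under conjunction on spaces with no infinite family of pairwise disjoint opens. On every other space, there is an attack relation for which grounded belief is closed under conjunction while no stable extension is.

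## 1 Introduction

Formal accounts of belief have paid increasing attention to the reasons an agent has for believing. Evidence models [7] represent these reasons as sets of possible worlds, and topological evidence models [4] describe how they can be combined. Shi, Smets and Velázquez-Quesada [14] add an attack relation between conflicting open sets, so that abstract argumentation theory [11] can decide which of them should support beliefs.

Argumentation theory, however, offers many ways of making this decision. The choice in [14] is the grounded extension, partly because it is unique, and the resulting *grounded belief* is developed in [13, 15, 16]. In an arbitrary attack graph such a choice has consequences. Stable extensions may not exist, preferred extensions may leave arguments undecided, and the grounded extension may omit arguments on which all preferred extensions agree. So one would expect a family of different notions of argument-based belief. How much does the agent lose by adopting the grounded one? As far as we know, this question has not been studied.

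We show that she loses nothing: her grounded beliefs are exactly the propositions supported by every maximal defensible position. In Dung's terminology, every topological argumentation model is *coherent* and *relatively grounded*.

The closest earlier results obtain such properties by restricting the shape or the origin of the attacks. Uncontroversial graphs [11] and symmetric irreflexive graphs [10] have both properties. Bienvenu and Bourgaux [8, Theorems 22 and 23] prove coherence for finite irreflexive graphs in which every cycle contains a mutual attack. In logic-based argumentation, extensions have been matched with maximal consistent sets [9, 12], and ordered preferences have been added to this setting [2]. The attacks considered here need not come from any ordering, and they can contain every irreflexive pattern, including one-way odd cycles. Our proof relies instead on the agent's ability to form unions of arguments.

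We then study how grounded beliefs are reached. Andrews and San Mauro [1] show that, on countable attack graphs, the possible lengths of the fixed point construction are the countable ordinals. We find the possible lengths for each individual topological space, combining their use of well-founded trees with a theorem of Balcar and Franěk [3]. Lastly, we return to the failure of closure under conjunction, the main philosophical theme of [14].

*Outline.* Section 2 recalls the framework. Section 3 proves the main theorem and examines its assumptions. Section 4 studies the construction of grounded beliefs, and Section 5 their closure under conjunction. Section 6 concludes. Proofs not given in the text are in the Appendix. We work in ZFC.

## 2 Preliminaries

*Topological notions.* Let $(X,\tau)$ be a non-empty topological space. For $t\in\tau$, write $t^*=\operatorname{int}(X\setminus t)$ for the largest open disjoint from $t$. Then $t\subseteq t^{**}$, $t^{***}=t^*$, and $t\cup t^*$ is dense. An open $t$ is *regular* if $t=t^{**}$. The regular opens form a complete Boolean algebra $\mathrm{RO}(X)$, with binary meet $\cap$ and complement $^*$.

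The space has *finite width* if it has no infinite family of pairwise disjoint non-empty opens, or equivalently if $\mathrm{RO}(X)$ is finite. Otherwise it has *infinite width*. In the finite case we call the atoms of $\mathrm{RO}(X)$ *cells*. Cells are pairwise disjoint and their union is dense. Every non-empty open subset $s$ of a cell $c$ satisfies $s^{**}=c$, so any two such subsets meet.

**Definition 2.1 (Topological argumentation model [14]).** A *topological argumentation model* is a tuple $(X,E_0,\tau,\leftarrowtail,V)$. Here $E_0$ is a family of non-empty subsets of $X$ with $X\in E_0$, $\tau$ is the topology it generates, and $V$ is a valuation. The *attack relation* $\leftarrowtail$ on $\tau$, with $s\leftarrowtail t$ read as "$t$ attacks $s$", satisfies:

- (A1) $s\cap t=\emptyset$ if and only if $s\leftarrowtail t$ or $t\leftarrowtail s$;
- (A2) if $s\leftarrowtail t$ and $s'\subseteq s$ is open, then $s'\leftarrowtail t$;
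- (A3) every non-empty open attacks $\emptyset$ and is not attacked by it.

Every topology is generated by its non-empty opens, so we speak freely of attack relations on a space. When constructing one, we specify it only between disjoint non-empty opens. It is understood that $\emptyset$ is attacked by every open and attacks only itself.

*Extensions.* A family $T\subseteq\tau$ *attacks* $t$ if one of its members does, and it *defends* $s$ if it attacks every attacker of $s$. Let $d(T)$ be the family of opens defended by $T$.

**Definition 2.2 (Extensions [11]).** A family $T\subseteq\tau$ is *conflict-free* if it attacks none of its members, that is, if any two of its members (equal or not) meet. A conflict-free $T$ is

- *admissible* if $T\subseteq d(T)$;
- *complete* if $T=d(T)$;
- *preferred* if it is a maximal admissible family;
- *stable* if it attacks every open outside $T$.

The *grounded extension* $\mathsf{LFP}$ is the least fixed point of $d$.

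We use the following facts from [11]. Every admissible family is included in a preferred extension. Stable extensions are preferred, preferred extensions are complete, and $\mathsf{LFP}$ is the least complete extension.

**Definition 2.3 (Grounded belief [14]).** For $P\subseteq X$, we write $\mathcal BP$ if some $f\in\mathsf{LFP}$ satisfies $f\subseteq P$.

The next lemma collects some elementary properties. For $\mathsf{LFP}$, upward closure is [14, Proposition 3.1].

**Lemma 2.1.**

1. Every $d(T)$, and hence every complete extension, contains $X$ and is closed upwards in $\tau$.
2. An admissible $T$ attacks $t$ if and only if $t$ is disjoint from some member of $T$. If $T$ is also closed upwards, this is equivalent to $t^*\in T$.
3. If $T,T'$ are admissible and every member of $T$ meets every member of $T'$, then $T\cup T'$ is admissible.

In particular, $\mathcal BP$ holds if and only if $\operatorname{int}P\in\mathsf{LFP}$.

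## 3 Stable Extensions in Topological Argumentation Models

Conditions (A1)–(A3) forbid no local pattern among non-empty opens, apart from self-attack.

**Proposition 3.1.** Every irreflexive directed graph is isomorphic to an induced subgraph of the attack graph of a topological argumentation model. If the graph is finite, the model can be taken finite.

Nevertheless, the extensions of the whole attack graph are well behaved. The reason lies in two simple kinds of admissible family.

*From attack to defense.* By (A2), an argument which attacks $t^*$ answers all objections to $t$ at once. This suggests the following notions.

**Definition 3.1 (Dominant argument, line of defense).** A non-empty open is *dominant* if it attacks every open disjoint from it. Equivalently, $t\ne\emptyset$ is dominant if $t^*\leftarrowtail t$. A *line of defense* is a sequence $(t_n)_{n\in\mathbb N}$ of non-empty opens with $t_n^*\leftarrowtail t_{n+1}$ for all $n$.

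If $t$ is dominant, then $\{t\}$ is admissible. It is therefore included in a preferred extension, which also includes $\mathsf{LFP}$. Thus

$$\text{every member of }\mathsf{LFP}\text{ meets every dominant open.}\tag{1}$$

**Lemma 3.1.**

1. If $(t_n)$ is a line of defense, then $t_0^*\subseteq t_1^*\subseteq\cdots$, and $\{t_n\mid n\in\mathbb N\}$ is admissible.
2. If $C$ is complete and $t\in\tau$ meets every member of $C$, then there is a line of defense with $t_0=t$ all of whose terms meet every member of $C$.

**Theorem 3.1.** In every topological argumentation model:

1. every preferred extension is stable, and so stable extensions exist;
2. if $C$ is complete and $t\in\tau$ meets every member of $C$, then some stable extension includes $C\cup\{t\}$;
3. every complete extension is the intersection of the stable extensions that include it. In particular,
$$\mathsf{LFP}=\bigcap\{S\subseteq\tau\mid S\text{ is stable}\}.$$

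*Proof.* For part 1, let $S$ be preferred, and suppose that $t\notin S$ is not attacked by $S$. By Lemma 2.1, $t$ meets every member of $S$, including $X$. Hence
$$T=S\cup\{u\in\tau\mid t\subseteq u\}$$
is conflict-free. It properly includes $S$, so it is not admissible. Since $S$ defends its own members, some open $u\supseteq t$ has an attacker $v$ which $T$ does not attack. Then $v\cap t=\emptyset$, and $v\neq\emptyset$ because $X\in T$ attacks $\emptyset$.

We claim that $v$ is dominant. Let $r$ be any open disjoint from $v$. The open $r\cup t$ is disjoint from $v$. It belongs to $T$, so it does not attack $v$. By (A1), $v$ attacks $r\cup t$, and by (A2) it attacks $r$.

Thus $\{v\}$ is admissible. As $S$ does not attack $v$, Lemma 2.1 shows that $S\cup\{v\}$ is admissible. Maximality gives $v\in S$. This is impossible, because $t$ meets every member of $S$.

For part 2, take the line of defense given by Lemma 3.1. Its terms, together with $C$, form an admissible family by Lemma 2.1. Extend this family to a preferred extension and apply part 1.

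For part 3, let $C$ be complete and $s\notin C$. Then $s$ has an attacker $t$ which $C$ does not attack, so $t$ meets every member of $C$. By part 2, some stable extension includes $C\cup\{t\}$, and it cannot contain $s$. The last statement follows because every stable extension includes $\mathsf{LFP}$. ∎

### 3.1 Sceptical Semantics for Argument-based Belief

Any semantics, that is, any way of selecting extensions, gives a notion of belief.

**Definition 3.2 (Sceptical belief).** For a semantics $\sigma$, write $\mathcal B_\sigma P$ if every $\sigma$-extension has a member included in $P$.

Different extensions may support $P$ through different arguments. Besides the semantics of Definition 2.2, we consider four other standard ones (see [5]). The *range* of $T$ consists of $T$ and the opens it attacks. A *semi-stable* extension has maximal range among complete extensions, and a *stage* extension has maximal range among conflict-free families. The *ideal* extension is the largest admissible family included in all preferred extensions. The *eager* extension is defined in the same way from the semi-stable ones.

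**Corollary 3.1.** In every topological argumentation model, and for every $P\subseteq X$:

1. $\mathcal B_\sigma P$ is equivalent to $\mathcal BP$ when $\sigma$ is the complete, preferred, stable, semi-stable, stage, ideal or eager semantics;
2. some stable extension has a member included in $P$ if and only if $\mathcal B(X\setminus\operatorname{int}P)$ fails.

Thus credulous stable belief is also definable from grounded belief and the interior operator.

**Example 3.1.** In the zoo example of [14], $X=\{1,2,3\}$ is discrete, and the worlds stand for a penguin, a pterosaur and a bat. Distinct singletons attack each other, each two-element set attacks its complement, and $\{2\}$ attacks $\{1,3\}$. Here $\mathsf{LFP}=\{\{1,2\},\{2,3\},X\}$, and the stable extensions are
$$S_1=\mathsf{LFP}\cup\{\{2\}\},\qquad S_2=\mathsf{LFP}\cup\{\{1,3\}\}.$$
The agent can defensibly accept or deny that the animal is a pterosaur. The grounded beliefs are what these two positions share.

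*Weak admissibility.* Baumann, Brewka and Ulbricht [6] propose a more liberal notion of defense for finite graphs. The *reduct* by $T$ is obtained by deleting the range of $T$. Recursively, a conflict-free $T$ is *weakly admissible* if no attacker of a member of $T$ lies in a weakly admissible set of the reduct. Maximal such sets are *weakly preferred*. They too yield grounded belief.

**Proposition 3.2.** If $\tau$ is finite, the weakly preferred extensions are exactly the stable extensions.

*The role of the topology.* Conditions (A1)–(A3) make sense on any family $L\subseteq 2^X$ containing $\emptyset$ and $X$. This lets us separate the contributions of finite and infinite unions.

**Proposition 3.3.**

1. If $L$ is closed under binary unions, then every preferred extension of an attack relation on $L$ is stable.
2. There is an attack relation on a family closed under binary unions and intersections whose grounded extension is not the intersection of its stable extensions.
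3. Stable extensions may fail to exist if $L$ is only closed under intersections, or if $L$ is a topology but (A2) is dropped.

## 4 The Construction of Grounded Beliefs

On spaces of finite width, the fixed point can be eliminated from the definition of belief. Only the contests between an argument $t$ and its negation $t^*$ matter.

**Theorem 4.1.**

1. On a space of finite width, an open belongs to $\mathsf{LFP}$ if and only if it meets every dominant open.
2. Every space of infinite width carries two attack relations with the same dominant opens and different grounded beliefs.

*Proof.* One direction of part 1 is (1). For the other, let $s\notin\mathsf{LFP}$, and choose an attacker $t_0$ of $s$ which $\mathsf{LFP}$ does not attack. By Lemmas 2.1 and 3.1, $t_0$ starts a line of defense, and $s\subseteq t_0^*\subseteq t_1^*\subseteq\cdots$. There are finitely many regular opens, so $t_n^*=t_{n+1}^*$ for some $n$. Then $t_{n+1}$ is dominant and disjoint from $s$. Part 2 is proved in the Appendix, together with Theorem 5.2. ∎

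For example, in a finite discrete model, $P$ is believed exactly when no non-empty subset of $X\setminus P$ attacks its own complement. So a single argument certifies the absence of a belief, although the attack graph has exponentially many vertices.

**Corollary 4.1.** Let a finite model be given by listing $X$ and $E_0$, together with a Boolean circuit promised to compute an attack relation on $\tau$. Given also $P\subseteq X$, deciding whether $\mathcal BP$ holds is coNP-complete.

*The length of deliberation.* Put $G_0=\emptyset$ and $G_{\beta+1}=d(G_\beta)$, and take unions at limit ordinals. Following [1], the least $\alpha$ with $G_\alpha=\mathsf{LFP}$ is the *grounding ordinal*. It counts the rounds of defense needed to reach all grounded beliefs.

**Theorem 4.2.** The grounding ordinals of the attack relations on a space $(X,\tau)$ are exactly:

1. the ordinals $\alpha$ with $1\le\alpha<\kappa^+$, if $\mathrm{RO}(X)$ has infinite cardinality $\kappa$;
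2. the numbers $1,\dots,n$, if the space has finite width with $n$ cells, and either $n=1$ or some cell has a non-empty proper open subset;
3. the numbers $1,\dots,n-1$, for every other space of finite width with $n$ cells.

Thus a discrete model with $n\geq2$ worlds has $2^n$ arguments but needs at most $n-1$ rounds. On the real line, and on a countably infinite discrete space, every non-zero ordinal of cardinality at most $2^{\aleph_0}$ occurs.

The lower bounds come from the following lemma, which turns a ranked family of regular opens into an attack relation.

**Lemma 4.1.** Let $\alpha\ge1$ be an ordinal, and let $W$ be a family of non-empty regular opens, all included in one non-dense open $y$. Suppose that $r:W\to\alpha$ is onto and satisfies:

- (a) if $w'\subseteq w$, then $r(w')\le r(w)$;
- (b) if $\gamma<r(w)$, then some $w'\in W$ with $w'\subseteq w$ has $r(w')=\gamma$.

Then there is an attack relation with grounding ordinal $\alpha$ such that $w^*\in G_{r(w)+1}\setminus G_{r(w)}$ for every $w\in W$.

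## 5 Closure under Conjunction and Defensible Positions

Grounded belief is *closed under conjunction* if $\mathcal BP$ and $\mathcal BQ$ imply $\mathcal B(P\cap Q)$ for all $P,Q\subseteq X$. By upward closure, this means that $\mathsf{LFP}$ is closed under binary intersections. Call an extension with this property *conjunctive*.

Three sufficient conditions for $\mathsf{LFP}$ to be conjunctive are given in [14, Proposition 3.2]. On spaces of finite width there is an exact one. Call a cell *live* if it includes a dominant open.

**Theorem 5.1.** For an attack relation on a space of finite width, the following are equivalent:

1. grounded belief is closed under conjunction;
2. every dominant open meets a live cell;
3. conjunctive stable extensions exist, and $\mathsf{LFP}$ is their intersection.

On these spaces, then, conjunctive beliefs are always the common part of conjunctive positions. On every other space this can fail completely.

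**Theorem 5.2.** Every space of infinite width carries an attack relation for which grounded belief is closed under conjunction, but no stable extension is conjunctive.

*Philosophical discussion.* One might suspect that grounded belief violates the conjunction rule only because the grounded semantics is too cautious. Theorem 3.1 excludes this explanation. If the agent believes $P$ and $Q$ but not $P\cap Q$, then some maximal defensible position supports $P$ and $Q$ and attacks every argument for $P\cap Q$. In Example 3.1 this position is $S_2$.

One might instead require rational positions to be conjunctive. Theorem 5.2 shows the cost of doing so. An agent can have consistent beliefs that obey the conjunction rule, while every maximal defensible position extending them violates it. For her, the conjunction rule is incompatible with taking a defensible stand on every argument.

## 6 Conclusion and Future Work

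Grounded belief is defined through one particular semantics, but sceptical reasoning under seven others gives the same notion in every topological argumentation model. Closure of the evidence under finite unions makes preferred extensions stable, and closure under arbitrary unions makes their intersection grounded. The width of the space then decides whether beliefs are always determined by dominant arguments, whether they are always reached in finitely many rounds, and whether conjunctive beliefs always extend to a conjunctive stable position.

We have described the intersection and the union of the stable extensions, but not which families of extensions can occur. An answer would help in axiomatizing a language that quantifies over the agent's positions. It would also be interesting to know how much of the axiom of choice Theorem 3.1 requires.

## Appendix

**Proof of Lemma 2.1.** For part 1, $X$ has no attackers. If $s\subseteq s'$, every attacker of $s'$ attacks $s$ by (A2), so a family defending $s$ defends $s'$.

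For part 2, attack implies disjointness. Conversely, let $t$ be disjoint from $e\in T$. Either $e$ attacks $t$, or $t$ attacks $e$ and $T$ attacks $t$ by admissibility. The second statement holds because $e\cap t=\emptyset$ means $e\subseteq t^*$.

For part 3, the union is conflict-free, and each of its members is defended by $T$ or by $T'$. ∎

**Proof of Proposition 3.1.** Let $(A,R)$ be irreflexive, with $A\neq\emptyset$. Let $X$ consist of the sets $\{a,b\}\subseteq A$, allowing $a=b$, such that neither $aRb$ nor $bRa$. Give $X$ the discrete topology and put $t_a=\{x\in X\mid a\in x\}$. The points $\{a\}$ show that the sets $t_a$ are non-empty and pairwise incomparable. Moreover, $t_a\cap t_b=\emptyset$ if and only if $aRb$ or $bRa$.

For disjoint non-empty $s,t$, let $t$ attack $s$ unless there are $a,b$ with $t=t_a$, $t_b\subseteq s$ and not $aRb$. Condition (A2) is immediate. If neither of $s,t$ attacked the other, incomparability would give $t=t_a$ and $s=t_b$ with neither $aRb$ nor $bRa$, contradicting disjointness. So (A1) holds. Finally, $t_a$ attacks $t_b$ exactly when $aRb$. ∎

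**Proof of Lemma 3.1.** For part 1, $t_{n+1}$ is disjoint from $t_n^*$, so $t_n^*\subseteq t_{n+1}^*$. If $m\le n$ and $t_m\cap t_n=\emptyset$, then $t_n\subseteq t_m^*\subseteq t_n^*$, contradicting $t_n\ne\emptyset$. Hence the terms form a conflict-free family. Every attacker of $t_n$ is included in $t_n^*$, and so it is attacked by $t_{n+1}$ by (A2).

For part 2, suppose $t_n$ meets every member of $C$. Then $t_n^*\notin C=d(C)$, so we can choose an attacker $t_{n+1}$ of $t_n^*$ which $C$ does not attack. By Lemma 2.1, $t_{n+1}$ meets every member of $C$. All terms are non-empty because $X\in C$. ∎

**Proof of Corollary 3.1.** A stable extension exists, and the conflict-free families with range $\tau$ are exactly the stable ones. So the semi-stable and stage extensions coincide with the stable ones, as do the preferred extensions. Their intersection $\mathsf{LFP}$ is admissible, so it is both the ideal and the eager extension.

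Thus, for each listed semantics, the extensions are complete and have intersection $\mathsf{LFP}$. A complete extension has a member included in $P$ if and only if it contains $\operatorname{int}P$. This proves part 1.

By Theorem 3.1, $\operatorname{int}P$ lies in some stable extension if and only if it meets every member of $\mathsf{LFP}$. This is part 2. ∎

**Proof of Proposition 3.2.** In any finite graph an admissible set is weakly admissible, since none of its attackers remains in the reduct. By Theorem 3.1, it therefore suffices to include each weakly admissible $T$ in an admissible family.

The family $T'=T\cup\{e^{**}\mid e\in T\}$ is conflict-free. Every attacker of $e$ or $e^{**}$ is included in $e^*$. By (A2), $T'$ is admissible provided that it attacks $e^*$ for each $e\in T$.

Suppose this fails for $e$. Then $e^*\ne\emptyset$, and $e^*$ attacks $e^{**}$ by (A1). So $e^*$ is dominant and attacks $e$. It is neither in $T$ nor attacked by $T$, so it remains in the reduct, where $\{e^*\}$ is admissible. This contradicts the weak admissibility of $T$. ∎

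**Proof of Proposition 3.3.** For part 1, the proof of Theorem 3.1(1) applies unchanged. It forms only binary unions, and the parts of Lemma 2.1 it uses do not involve $^*$.

For part 2, let $L$ consist of $\mathbb N$ and its finite subsets. For disjoint non-empty $s,t$, let $t$ attack $s$ if and only if
$$0\notin s,\qquad\text{or}\qquad t=\{N\}\text{ for some }N>\max s.$$
At most one of $s,t$ contains $0$, which gives (A1). Both clauses survive shrinking $s$, which gives (A2). Every finite set has a non-empty attacker, while $\mathbb N$ attacks only $\emptyset$. So the grounded extension is $\{\mathbb N\}$.

Suppose a stable $S$ omits $\{0\}$. Then $S$ contains an attacker $\{N\}$ of $\{0\}$, with $N>0$. Hence $S$ omits $\{0,N+1\}$, and so it contains some $\{N'\}$ with $N'>N+1$. This contradicts conflict-freeness. Therefore $\{0\}$ belongs to every stable extension.

For part 3, take $X=\{1,2,3\}$ and $L=\{\emptyset,\{1\},\{2\},\{3\},X\}$, with the singletons attacking in a one-way cycle. Conditions (A1)–(A3) hold. A conflict-free family contains at most one singleton, so its range contains at most two, and it is not stable. For the second claim, pass to $L=2^X$ and add only the attack of each singleton on its complement. Then (A1) and (A3) hold, and the same argument applies. ∎

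**Proof of Corollary 4.1.** The least open neighborhood of a point is the intersection of the members of $E_0$ containing it. So interiors are computable in polynomial time. By Theorem 4.1, $\mathcal BP$ fails exactly when some non-empty open $t$ is disjoint from $\operatorname{int}P$ and attacks $t^*$. Such a $t$ is a polynomially checkable certificate.

For hardness, take a propositional formula $\varphi(p_1,\dots,p_m)$. Let $X=\{0,\dots,m+1\}$, and let $E_0$ consist of $X$ and the singletons. A set $t$ encodes the assignment making $p_i$ true exactly when $i\in t$. For disjoint non-empty $s,t$, let $t$ attack $s$ if and only if $0\notin s$ or $t$ encodes an assignment satisfying $\varphi$. This is an attack relation with a circuit of polynomial size.

A non-empty $t$ with $0\notin t$ is dominant exactly when its assignment satisfies $\varphi$. The spare point $m+1$ ensures that every assignment is encoded by such a $t$. Hence $\mathcal B\{0\}$ holds if and only if $\varphi$ is unsatisfiable. ∎

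**Proof of Lemma 4.1.** For any attack relation, the stages $G_\beta$ increase and are included in $\mathsf{LFP}$. So they are admissible, and they are closed upwards. Lemma 2.1 gives

$$s\in G_{\beta+1}\quad\text{iff}\quad t^*\in G_\beta\text{ for every attacker }t\text{ of }s.\tag{2}$$

For $t\in\tau$, put $\rho(t)=\min\{r(w)\mid t\subseteq w\in W\}$, with value $\infty$ if there is no such $w$. The function $\rho$ is monotone, and it agrees with $r$ on $W$ by (a). Also $\rho(t^{**})=\rho(t)$, since the members of $W$ are regular. For disjoint non-empty $s,t$, define
$$s\leftarrowtail t\quad\text{iff}\quad\rho(s^*)=\infty\ \text{ or }\ \rho(t)<\rho(s^*).$$
Monotonicity gives (A2). The set $s^*\cup t^*$ includes the dense set $s^*\cup s$, so it is not included in $y$. Hence $\rho(s^*)$ or $\rho(t^*)$ is $\infty$, which gives (A1).

*Claim 1. If $s\neq\emptyset$ and $\rho(s^*)=\infty$, then $s\notin\mathsf{LFP}$.* Here $s^*\neq\emptyset$, as $\rho(\emptyset)=0$. By definition $s^*$ attacks $s^{**}$, so it is dominant. Now apply (1).

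*Claim 2. If $s\ne\emptyset$ and $\rho(s^*)=\beta<\infty$, then $s\in G_{\beta+1}$.* We use induction on $\beta$. An attacker $t$ of $s$ satisfies $\rho(t^{**})=\rho(t)<\beta$, and $t^*\supseteq s$ is non-empty. By induction, $t^*\in G_{\rho(t)+1}\subseteq G_\beta$. Now apply (2).

*Claim 3. If $w\in W$ and $\beta\le r(w)$, then $w^*\notin G_\beta$.* We use induction on $\beta$, for all $w$ at once. The zero and limit cases are immediate. If $\beta=\gamma+1$, use (b) to choose $w'\subseteq w$ with $r(w')=\gamma$. The open $w^*\supseteq y^*$ is non-empty, and $w'$ attacks it. By induction $(w')^*\notin G_\gamma$, so (2) gives $w^*\notin G_{\gamma+1}$.

Claims 1 and 2 give $\mathsf{LFP}=G_\alpha$. Claims 2 and 3 give $w^*\in G_{r(w)+1}\setminus G_{r(w)}$. Since $r$ is onto, no stage before $\alpha$ is a fixed point. ∎

**Proof of Theorem 4.2.** The grounding ordinal is at least $1$, because $X\in\mathsf{LFP}$.

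*Infinite width, upper bound.* The sets $G_\beta\cap\mathrm{RO}(X)$ increase, so two consecutive ones, with indices $\beta$ and $\beta+1$, agree for some $\beta<\kappa^+$. By (2), $G_{\beta+1}=G_{\beta+2}$. So the grounding ordinal is below $\kappa^+$.

*Infinite width, lower bound.* The Balcar–Franěk theorem [3] states that every infinite complete Boolean algebra $B$ has an independent subset of cardinality $|B|$. Independence means that any finite meet of distinct members, each taken either as itself or complemented, is non-zero.

Let $1\le\alpha<\kappa^+$. Let $\Sigma$ be the set of non-empty finite strictly decreasing sequences of ordinals below $\alpha$. As $|\Sigma|\le\kappa$, we can choose distinct members $y$ and $e_p$ ($p\in\Sigma$) of an independent subset of $\mathrm{RO}(X)$. Put
$$w_p=y\cap\bigcap\{e_{p'}\mid p'\text{ is a non-empty initial segment of }p\}.$$
By independence, $y$ is not dense and each $w_p$ is a non-empty regular open. If $p'$ is not an initial segment of $p$, then $w_p\cap e_{p'}^*\neq\emptyset$. Hence $w_p\subseteq w_{p'}$ exactly when $p'$ is an initial segment of $p$.

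Let $r(w_p)$ be the last entry of $p$. Then (a) holds because the sequences decrease, and (b) holds by appending $\gamma$. The one-term sequences show that $r$ is onto. Lemma 4.1 gives grounding ordinal $\alpha$.

*Finite width, upper bound.* Suppose $t$ attacks $s\in\mathsf{LFP}$. Then $t\neq\emptyset$ and $\mathsf{LFP}$ attacks $t$. Moreover $s\ne t^*$, since otherwise $t$ would be dominant, contrary to (1). Therefore

$$s\subsetneq t^*\quad\text{and}\quad t^*\in\mathsf{LFP}\setminus\{X\}.\tag{3}$$

For regular $u\in\mathsf{LFP}\setminus\{X\}$, let $j(u)$ be the number of cells included in $u^*$, so that $1\le j(u)\le n-1$. By (3), $j(t^*)<j(u)$ for every attacker $t$ of $u$. Induction using (2) gives $u\in G_{j(u)}\subseteq G_{n-1}$. Applying (2) and (3) to an arbitrary $s\in\mathsf{LFP}$ now gives $\mathsf{LFP}=G_n$.

Suppose $n\ge2$ and $s\in\mathsf{LFP}\setminus G_{n-1}$. By (2), some attacker $t$ of $s$ has $t^*\notin G_{n-2}$, so $j(t^*)=n-1$. Thus $t^*$ is a cell, and by (3) it has the non-empty proper open subset $s$. This proves the upper bound in case 3.

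*Finite width, lower bound.* If $n=1$, mutual attack between all disjoint non-empty opens defines an attack relation, and its grounding ordinal must be $1$. Let $n\geq2$, with cells $c_0,\dots,c_{n-1}$. For $1\le\alpha\le n-1$, apply Lemma 4.1 with
$$y=c_{n-1}^*,\qquad w_i=(c_0\cup\dots\cup c_i)^{**},\qquad r(w_i)=i\quad(i<\alpha).$$

It remains to obtain $n$ when $c=c_{n-1}$ has a non-empty proper open subset $s$. Start from the relation for $\alpha=n-1$, for which $c=w_{n-2}^*\in G_{n-1}\setminus G_{n-2}$. Add the attacks of $c^*$ on all non-empty proper open subsets of $c$. Conditions (A1)–(A3) are preserved. None of these subsets is regular, so by (2) and induction the regular members of every stage are unchanged.

Since $c^*$ attacks $s$ and $c\notin G_{n-2}$, we have $s\notin G_{n-1}$. Every attacker $t$ of $s$ has $t^*\supseteq s^{**}=c\in G_{n-1}$, so $s\in G_n$. Hence the grounding ordinal is $n$. ∎

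**Proof of Theorem 5.1.** $(1\Rightarrow2)$ If a cell $c$ is not live, then $c^*$ meets every dominant open, so $c^*\in\mathsf{LFP}$ by Theorem 4.1. Let $g$ be the intersection of these finitely many opens, with $g=X$ if there are none. By assumption $g\in\mathsf{LFP}$. For dominant $t$, the open $t\cap g$ is non-empty by (1). It therefore meets some cell, and that cell must be live.

$(2\Rightarrow3)$ As $X$ is dominant, a live cell exists. For each live $c$, put $U_c=\{t\in\tau\mid t\cap c\ne\emptyset\}$. Any two non-empty open subsets of $c$ meet, so $U_c$ is conjunctive and conflict-free. It contains a dominant subset of $c$, which attacks every open outside $U_c$. So $U_c$ is stable.

By assumption, every dominant open lies in some $U_c$. Hence an open lying in all the $U_c$ meets every dominant open, and it belongs to $\mathsf{LFP}$ by Theorem 4.1. Conversely, every stable extension includes $\mathsf{LFP}$.

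$(3\Rightarrow1)$ An intersection of conjunctive families is conjunctive. ∎

**Proof of Theorem 5.2 and Theorem 4.1(2).** Let $\mathbb T=\mathbb R/\mathbb Z$ be the circle, $\mu$ its Lebesgue measure, and $D$ its set of rational points. Since the space has infinite width, there are pairwise disjoint non-empty opens $(c_q)_{q\in D}$. For $A\subseteq\mathbb T$ and $t\in\tau$, put
$$[A]=\bigcup_{q\in A\cap D}c_q,\qquad K(t)=\overline{\{q\in D\mid t\cap c_q\neq\emptyset\}}\subseteq\mathbb T.$$
The map $K$ is monotone and preserves binary unions. It satisfies $K(t^{**})=K(t)$ and $K(t)\cup K(t^*)=\mathbb T$. Since $(s\cap t)^*=(s^*\cup t^*)^{**}$, we also have

$$K((s\cap t)^*)=K(s^*)\cup K(t^*).\tag{4}$$

For disjoint non-empty $s,t$, let $t$ attack $s$ if and only if one of the following holds:

- (i) $\mu(K(t))\ge\mu(K(s))$;
- (ii) $K(t)$ has non-empty interior and $K(t)\subseteq\operatorname{int}K(s^*)$.

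Clause (i) ensures (A1). Both clauses survive shrinking $s$, which gives (A2).

*The grounded extension.* Let $F=\{s\in\tau\mid\operatorname{int}K(s^*)=\emptyset\}$. It is closed under binary intersections by (4), because the union of two closed nowhere dense sets is nowhere dense. We show that $\mathsf{LFP}=F$.

If $s\in F$, then the closed set $K(s)$ includes the dense set $\mathbb T\setminus K(s^*)$, so $K(s)=\mathbb T$. For any open $t\subseteq s^*$, the set $K(t)$ is closed with empty interior, and so it has measure less than $1$. Neither clause applies, and $s$ is unattacked.

If $s\notin F$ is non-empty, choose an open arc $I$ with $\overline I\subseteq\operatorname{int}K(s^*)$, and put $t=s^*\cap[I]$. Then $K(t)=\overline I$, so $t$ attacks $s$ by (ii). Also $t$ meets every $f\in F$, since otherwise $\overline I\subseteq K(f^*)$. Hence $F$ does not defend $s$. It does not defend $\emptyset$ against $X$ either.

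So $F$ is a fixed point of $d$ consisting of unattacked opens, and $\mathsf{LFP}=F$. In particular, grounded belief is closed under conjunction.

*No stable extension is conjunctive.* Suppose $S$ is stable and conjunctive. By Lemma 2.1, $t\in S$ or $t^*\in S$ for every open $t$. It follows that

$$t_1\cup\dots\cup t_k\in S\quad\text{implies}\quad t_i\in S\text{ for some }i.\tag{5}$$

Indeed, otherwise $S$ would contain $(t_1\cup\dots\cup t_k)\cap t_1^*\cap\dots\cap t_k^*=\emptyset$.

We have $K([\mathbb T]^*)=\emptyset$ and $K([\mathbb T\setminus\{x\}]^*)\subseteq\{x\}$ for each $x\in\mathbb T$. So $[\mathbb T]$ and all the opens $[\mathbb T\setminus\{x\}]$ belong to $F\subseteq S$.

There is a point $x$ such that $[I]\in S$ for every open arc $I\ni x$. If not, compactness would give a finite cover of $\mathbb T$ by arcs $I$ with $[I]\notin S$, contrary to (5). For this $x$, the extension $S$ contains
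$$[(x-\tfrac14,x+\tfrac14)]\cap[\mathbb T\setminus\{x\}]=[(x-\tfrac14,x)]\cup[(x,x+\tfrac14)].$$
By (5), $S$ contains $u=[J]$ for an open arc $J$ of length $\frac14$ with endpoint $x$. Note that $K(u)=\overline J$ and $K(u^*)=\mathbb T\setminus J$.

As $u^*\notin S$, some $t\in S$ attacks $u^*$. Then $t\subseteq u^{**}$, so $\mu(K(t))\le\frac14<\frac34=\mu(K(u^*))$. The attack must therefore come from (ii), which gives $K(t)\subseteq\operatorname{int}K(u^{**})=J$. Thus $x\notin K(t)$, and some open arc $I\ni x$ misses $K(t)$. Now $t$ and $[I]$ are disjoint members of $S$, a contradiction. This proves Theorem 5.2.

*Dominant opens do not determine belief.* Consider the second attack relation defined by clause (i) alone. Dense opens are dominant for both relations. If a non-empty, non-dense $t$ attacks $t^*$ by (ii), then $K(t)\subseteq\operatorname{int}K(t^{**})=\operatorname{int}K(t)$. So $K(t)$ is non-empty and clopen, hence equal to $\mathbb T$, and (i) holds as well. The two relations thus have the same dominant opens.

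Finally, $s=[(0,\frac34)]$ has $\mu(K(s))=\frac34$, while $K(s^*)$ is a closed arc of length $\frac14$. So $s$ is unattacked, and therefore believed, under the second relation. But $s\notin F$, so it is not believed under the first. This proves Theorem 4.1(2). ∎
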